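# The Price of Ignoring a Gauge Symmetry in Gaussian-Process Bandits: A Transition at the Poisson Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian-process bandit on a free finite quotient $\mathcal M=\widetilde{\mathcal M}/G$ can use the intrinsic kernel of $\mathcal M$, or the kernel of the cover restricted to a fundamental domain. Dorn, Chen and Xie conjectured that, for Matérn kernels, the second choice costs a regret factor that rises from $1$ to $|G|^{1/2}$ with the length scale. We show that at long horizons the cost is decided by the decay of the spectral filter.

(i) On every smooth closed connected cover, and for every fundamental domain with null boundary, the ratio of the two information gains tends to $1$ for Matérn kernels. For filters $\exp(-2(\kappa\omega)^\alpha)$ it tends to $1$ if $\alpha<1$ and to $|G|$ if $\alpha>1$, which includes the heat kernel. The length scale matters only at the Poisson kernel, $\alpha=1$, where we compute the limit on the circle.

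(ii) On a class of covers containing round spheres, flat tori and compact Lie groups with bi-invariant metrics, the factor $|G|^{1/2}$ is sharp for $\alpha>1$, up to constants depending only on $\alpha$ and the dimension. Every policy that is order-optimal for the restricted kernel pays it on some $G$-invariant function.

(iii) For Matérn kernels the conjecture is false, even after its logarithmic factor is deleted.

## I. Introduction

In a Gaussian-process (GP) bandit, a learner maximises an unknown function from noisy queries, with a kernel describing its regularity. Regret guarantees are usually expressed through the maximum information gain $\gamma_T$ [2].

Many arm spaces are quotients. A rotation, for example, is a unit quaternion up to sign. The learner can build the identification into the kernel, which gives the *intrinsic* kernel. It can instead select one representative of each orbit and keep the kernel of the cover, which gives the *extrinsic* kernel.

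Dorn, Chen and Xie [1, Thm. 6] compare the two GP-UCB guarantees and obtain a factor $|G|^{1/2}$. They conjecture a Matérn lower bound with the factor $(1+(|G|-1)h)^{1/2}$, where $h$ is the kernel's correlation at the injectivity radius [1, Conj. 31]. They also explain why packing arguments fail: a bump outside the fundamental domain is never observed. This leaves two questions.

1. Can the part of the cover that is never queried make the problem harder?
2. Is the resulting penalty controlled by the length scale?

### Contributions

The answers depend on unique continuation. A combination of eigenfunctions of frequency at most $\omega$ has relative size at least $e^{-O(\omega)}$ on any fixed open set. If the filter decays faster than exponentially, this attenuation is negligible, and a fundamental domain carries the degrees of freedom of the whole cover. If the filter decays more slowly, the problem localises.

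**(C1) Exact information-gain ratios (Theorem 1).** The limiting ratio is $1$ for Matérn kernels and for $\alpha<1$, and is $|G|$ for $\alpha>1$. At $\alpha=1$ it moves between these values with the length scale.

**(C2) A matching gauge lower bound (Theorem 2).** Suppose the Laplacian of the cover is a sum of squares of Killing fields. Then the regret penalty has order $|G|^{1/2}$ for $\alpha>1$ and order $1$ for $\alpha<1$. For the Poisson kernel on the circle, we determine its order at every length scale.

**(C3) A counterexample for Matérn kernels (Theorem 3).** A policy built from the extrinsic kernel is order-optimal for both models, provided a bounded number of translates of the closed fundamental domain meet at any point.

All results let $T\to\infty$ with the other parameters fixed. The regret statements hold up to constants independent of $G$, the manifold and the length scale.

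### Comparison with existing lower bounds

The Matérn lower bound on the cube is due to Scarlett, Bogunovic and Cevher [3]. Brown, Cioba and Bogunovic [4] bound the gain from a known invariance. Their baseline acts on the whole space, so the question of restriction does not arise.

Iwazaki [5] treats the squared-exponential kernel on the sphere, and Janz, Akhavan and Tsybakov [6] find sharp orders of $\gamma_T$ on cubes. Ma and Scarlett [7] prove a lower bound for general kernels. Their upper bound matches it for Matérn smoothness $\nu<2$, and leaves a $\sqrt{\log T}$ gap for larger $\nu$ and for the analytic kernels they consider. Any divergent gap would hide $|G|^{1/2}$, so we prove upper bounds without one.

The closest analytic precedent is Widom's three-regime eigenvalue asymptotics for convolution operators on an interval [8], in which elliptic integrals appear at exponential decay. Theorem 1 is a counterpart for worst-case designs on compact covers, where the fast regime saturates at exactly $|G|$.

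### Outline

Section II gives the setting and Section III the results. Section IV proves Theorem 1. Section V develops two regret tools, which Sections VI and VII apply. Section VIII lists open problems.

## II. Preliminaries

### A. Riemannian-manifold setup

Let $\mathcal N$ be a smooth closed connected Riemannian $d$-manifold. Take a real orthonormal eigenbasis with $-\Delta\psi_j=\omega_j^2\psi_j$, and put $E_\omega=\operatorname{span}\{\psi_j:\omega_j\le\omega\}$. We use two classical facts.

*Local Weyl law* [9], [10]. Uniformly in $x$, for each integer $r\ge1$ and large $\omega$,
$$\sum_{\omega_j\le\omega}\psi_j(x)^2=(c_d+o(1))\omega^d,\qquad \sum_{\omega_j\le\omega}|\nabla^r\psi_j(x)|^2\le C(d,r)\,\omega^{d+2r}.\tag{1}$$
Here $c_d$ is the volume of the unit ball divided by $(2\pi)^d$. In particular, $\dim E_\omega\sim c_d\operatorname{vol}(\mathcal N)\omega^d$.

*Spectral inequality* [11], [12]. For every nonempty open $U\subset\mathcal N$ there is $a_U>0$ such that
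$$\|v\|_{L^2(\mathcal N)}\le a_Ue^{a_U\omega}\|v\|_{L^2(U)}\qquad(v\in E_\omega).\tag{2}$$

### B. Spectral kernels

Let $k_{\mathcal N}(x,y)=\sum_j\varphi(\omega_j)\psi_j(x)\psi_j(y)$, where
$$\varphi(\omega)=\sigma_f^2(2\nu/\kappa^2+\omega^2)^{-\nu-d/2}\qquad\text{or}\qquad\varphi(\omega)=\sigma_f^2e^{-2(\kappa\omega)^\alpha},$$
with $\nu,\alpha,\kappa,\sigma_f>0$. These are the *Matérn filter* and the *$\alpha$-filter*. The values $\alpha=1$ and $\alpha=2$ give the Poisson and heat kernels. We write $\mathcal H$ for the RKHS and $\Phi(x)=k(x,\cdot)$ for the feature map.

### C. Quotient manifolds

Let $\Omega\subset\widetilde{\mathcal M}$ contain one point of every $G$-orbit. We identify $\Omega$ with $\mathcal M$ as an arm set, and put
$$V=\operatorname{vol}(\mathcal M),\qquad k_{\rm int}=k_{\mathcal M},\qquad k_{\rm ext}=k_{\widetilde{\mathcal M}}|_{\Omega\times\Omega}.$$
The extrinsic RKHS is the closed span of $\Phi(\Omega)$ in the RKHS of the cover. Restriction to $\Omega$ is the orthogonal projection onto it. Lifting to the cover preserves eigenvalues and multiplies $L^2$ norms by $|G|^{1/2}$, so
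$$\|f\|_{\rm ext}\le|G|^{1/2}\|f\|_{\rm int}.\tag{3}$$

Let $m_\Omega$ be the largest number of points of one orbit in $\overline\Omega$. It is at most $2^d$ for a box in a torus. Every quotient has a domain with $m_\Omega\le d+1$, obtained by lifting the dual cells of a fine smooth triangulation.

### D. GP bandit problem

In round $t$ a policy $\pi$ selects $x_t$ and observes $f(x_t)$ plus independent $N(0,\sigma_n^2)$ noise. For $\bullet\in\{\rm int,ext\}$, define
$$R_T^\bullet(\pi)=\sup_{\|f\|_\bullet\le B}\mathbb E\sum_{t=1}^T\bigl(\sup f-f(x_t)\bigr),\qquad R_T^\bullet=\inf_\pi R_T^\bullet(\pi),$$
$$\gamma_T^\bullet=\sup_{x_1,\dots,x_T}\tfrac12\log\det\bigl(I+\sigma_n^{-2}[k_\bullet(x_s,x_t)]\bigr).$$

In [1, Def. 5], a policy is extrinsic if it computes its posteriors with $k_{\rm ext}$. The policies we call extrinsic do this and never use the group action.

Successive posteriors determine the observations, however, so that definition alone does not constrain the decision rule. For lower bounds we therefore use the *gauge price*
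$$\mathsf P_T=\inf_\pi\ \frac{R_T^{\rm ext}(\pi)}{R_T^{\rm ext}}\cdot\frac{R_T^{\rm int}(\pi)}{R_T^{\rm int}}\ \ge1,$$
where the infimum is over all policies. A policy within a factor $A$ of optimal for the extrinsic model is suboptimal by at least $\mathsf P_T/A$ on the intrinsic ball.

### E. Notation conventions

The constants $c,C$ and those in $\asymp$ depend only on $d$ and on $\alpha$ or $\nu$. The symbols $O(\cdot)$ and $o(\cdot)$, and the thresholds in "large" and "small", may depend on all fixed data. In proofs we rescale rewards so that $\sigma_n=1$.

## III. Main Results

**Assumption 1.** The cover $\widetilde{\mathcal M}$ is smooth, closed and connected. The finite group $G$ acts freely by isometries, and $\partial\Omega$ has volume zero.

### A. Information gain

**Theorem 1.** *Under Assumption 1, put $\rho_T=\gamma_T^{\rm ext}/\gamma_T^{\rm int}$.*

*(a) For the Matérn filter, and for $\alpha<1$, $\rho_T\to1$.*

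*(b) For $\alpha>1$, $\rho_T\to|G|$.*

*(c) For $\alpha=1$, both $\liminf_T\rho_T$ and $\limsup_T\rho_T$ lie in $[1,|G|]$. They tend to $1$ as $\kappa\to0$ and to $|G|$ as $\kappa\to\infty$.*

*(d) Let $\alpha=1$, $\widetilde{\mathcal M}=\mathbb R/2\pi\mathbb Z$, $G=\mathbb Z_q$ with $q\ge2$, and $\Omega=[-\pi/q,\pi/q)$. Then*
$$\rho_T\to\rho_\circ:=\frac{q\kappa}{\pi}\,\frac{\mathbf K(\tau_1)}{\mathbf K'(\tau_1)},\quad\text{where}\quad\frac{\mathbf K'(\tau)}{\mathbf K(\tau)}=\frac\kappa\pi,\quad\tau_1=\tau\operatorname{sn}\!\Bigl(\frac{\mathbf K(\tau)}q,\tau\Bigr).$$

Here $\mathbf K(\tau)$ is the complete elliptic integral of the first kind with modulus $\tau$, $\mathbf K'(\tau)=\mathbf K(\sqrt{1-\tau^2})$, and $\operatorname{sn}$ is Jacobi's elliptic sine.

### B. Gauge-quotient separation

**Assumption 2.** The Laplacian of $\widetilde{\mathcal M}$ equals $\sum_{i=1}^JZ_i^2$ for Killing fields $Z_i$.

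This holds for round spheres, flat tori, compact connected Lie groups with bi-invariant metrics, and their products.

**Theorem 2.** *Under Assumptions 1 and 2, there are $0<\kappa_0<\kappa_1$, depending only on the cover and $\Omega$, with the following property. Consider an $\alpha$-filter in one of three cases:*

- *(L) $\alpha<1$, or $\alpha=1$ and $\kappa\le\kappa_0$. Put $\rho=1$.*
- *(H) $\alpha>1$, or $\alpha=1$ and $\kappa\ge\kappa_1$. Put $\rho=|G|$.*
- *(P) The setting of Theorem 1(d), with any $\kappa$. Put $\rho=\rho_\circ$.*

*Let $N_T=V\kappa^{-d}(\log T)^{d/\alpha}$. For all large $T$,*
$$R_T^{\rm int}\asymp\sigma_n\sqrt{TN_T},\qquad R_T^{\rm ext}\asymp\sigma_n\sqrt{\rho\,TN_T},\qquad\mathsf P_T\asymp\sqrt\rho.$$
*More precisely, every policy satisfies*
$$R_T^{\rm ext}(\pi)\,R_T^{\rm int}(\pi)\ge c\,\sigma_n^2\rho\,TN_T,\tag{4}$$
*and one extrinsic policy has regret at most $C\sigma_n\sqrt{\rho\,TN_T}$ on both balls.*

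### C. Matérn kernels

**Theorem 3.** *Under Assumption 1, take the Matérn filter and put*
$$\mathcal R_T=(B\sigma_f)^{\frac d{2\nu+d}}(\sigma_n^2V)^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}.$$
*For all large $T$, $R_T^{\rm int}\asymp R_T^{\rm ext}\asymp\mathcal R_T$. One extrinsic policy has regret at most $Cm_\Omega^{d/(4\nu+2d)}\mathcal R_T$ on both balls. Hence $\mathsf P_T\le Cm_\Omega^{d/(2\nu+d)}$.*

Conjecture 31 of [1] contains the factor $(\log T)^{\nu/(2\nu+d)}$, so it contradicts Theorem 3. The same applies to that factor in [1, Thm. 2].

Deleting the logarithm does not repair the conjecture. Take the circle, group and interval of Theorem 1(d), with a Matérn kernel and $\kappa=\sigma_f=1$. The kernel of the cover is the periodisation of a positive function, so $h$ is bounded below uniformly in $q$. The conjectured factor then grows like $\sqrt q$, whereas $m_\Omega=2$.

### D. Numerical specialisations

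The table gives the limit of $\rho_T$, valid at every length scale.

| Quotient | Matérn kernel | Heat kernel |
|---|---|---|
| $\mathrm{SO}(3)=\mathbb S^3/\mathbb Z_2$ | $1$ | $2$ |
| Lens space $\mathbb S^3/\mathbb Z_q$ | $1$ | $q$ |
| $\mathbb T^d/\mathbb Z_q^d$ | $1$ | $q^d$ |

For the Poisson kernel on the circle with $q=2$ and $\kappa=\pi$, we have $\tau_1^2=1-2^{-1/2}$ and $\rho_\circ\approx1.64$.

## IV. Proof of Theorem 1

Steps 1–4 treat $\alpha$-filters. Step 5 treats the Matérn filter.

### Step 1: Reduction to widths

For an arm set $X$, define
$$d_j(X)=\inf_{\dim F\le j}\ \sup_{x\in X}\operatorname{dist}(\Phi(x),F),\qquad n_X(u)=\#\{j\ge0:d_j(X)>e^{-u}\}.$$
Here $F$ ranges over subspaces of the complexification $\mathcal H_{\mathbb C}$. Equivalently, $d_j$ is the error of the best rank-$j$ approximation to the restriction map $\mathcal H_{\mathbb C}\to C(\overline X)$.

Suppose an $n$-dimensional real space $\mathcal V\subset\mathcal H$ satisfies $\|v\|\le A\sup_X|v|$. Testing on an element of $\mathcal V_{\mathbb C}$ orthogonal to $F$ gives
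$$d_{n-1}(X)\ge1/(2A).\tag{5}$$

**Lemma 4.** *If $n_X(u)=O(u^\beta)$ as $u\to\infty$, then, with $L=\frac12\log T$,*
$$\gamma_T(X)=\int_0^Ln_X(u)\,du+O(L^\beta\log L).$$

*Proof.* The $(j+1)$-st eigenvalue of a Gram matrix of $T$ points is at most $Td_j^2$. Therefore
$$\gamma_T\le\sum_j(L+\log d_j)_++\tfrac12\sum_j\min(1,Td_j^2).$$
The first sum is the stated integral plus $O(1)$. The second is at most $\sum_{i\ge0}e^{-2i}n_X(L+i+1)=O(L^\beta)$.

Conversely, choose $n=n_X(L)$ points successively, so that the $(j+1)$-st feature is at distance at least $d_j/2$ from the span of its predecessors. Repeating each point $\lfloor T/n\rfloor$ times gives
$$\gamma_T\ge\tfrac12\sum_{j<n}\log\bigl(\lfloor T/n\rfloor d_j^2/4\bigr).$$
This differs from the first sum by $O(n\log(2n))$. ∎

It therefore suffices to compare $n_\Omega$, computed for $k_{\rm ext}$, with $n_{\mathcal M}$.

On a closed manifold $\mathcal N$, (1) gives
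$$\sup_x\operatorname{dist}(\Phi(x),E_\omega)\le\omega^{O(1)}e^{-(\kappa\omega)^\alpha}.\tag{6}$$
Applying (5) to $E_\omega$ gives the matching lower bound, so
$$n_{\mathcal N}(u)\sim c_d\operatorname{vol}(\mathcal N)\kappa^{-d}u^{d/\alpha}.\tag{7}$$

Clearly $n_\Omega\le n_{\widetilde{\mathcal M}}$. Adding the $G$-translates of an approximating subspace gives $n_{\widetilde{\mathcal M}}\le|G|n_\Omega$. By (7), all limit points of $n_\Omega/n_{\mathcal M}$ lie in $[1,|G|]$.

### Step 2: Unique continuation

Let $a$ be the constant of (2) for the interior of $\Omega$. Every $v\in E_\omega(\widetilde{\mathcal M})$ satisfies
$$\|v\|_{\mathcal H}\le O(1)\,e^{(\kappa\omega)^\alpha+a\omega}\sup_\Omega|v|.$$
By (5), $n_\Omega(u)\ge\dim E_\omega(\widetilde{\mathcal M})$ whenever $(\kappa\omega)^\alpha+a\omega+O(1)<u$.

For $\alpha>1$ the term $a\omega$ is negligible, which proves (b). For $\alpha=1$ we obtain
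$$\liminf_{u\to\infty}n_\Omega(u)/n_{\mathcal M}(u)\ge|G|\bigl(\kappa/(\kappa+a)\bigr)^d.$$
This proves the large-$\kappa$ part of (c).

### Step 3: Shrinking the unobserved region

Fix $\eta\in(0,1)$, and let $g$ be the metric of the cover. Since $\operatorname{vol}(\overline\Omega)=V$, there are $r>0$ and a smooth metric $g'$ on $\widetilde{\mathcal M}$ such that
$$g'=g\ \text{ within distance }2r\text{ of }\overline\Omega,\qquad\operatorname{vol}_{g'}(\widetilde{\mathcal M})\le(1+\eta)V.\tag{8}$$
To construct $g'$, multiply $g$ by a function with values in $(0,1]$ that is tiny outside a small neighbourhood of $\overline\Omega$. Primes will denote objects belonging to $g'$.

For large $\omega$, let $m$ be the largest even integer at most $\eta r\omega/e$. Let $p(t)$ be the probability density proportional to $(\sin(rt/m)/(rt/m))^m$. Its Fourier transform is supported in $[-r,r]$. The unnormalised function is at least $1/2$ on $[-1/r,1/r]$, so
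$$p(t)\le re^{-m}(\eta\omega/|t|)^m.$$

Put $\chi=p*\mathbf 1_{[-(1+\eta)\omega,(1+\eta)\omega]}$. Then $|1-\chi|=O(\omega e^{-m})$ on $[0,\omega]$, and
$$0\le\chi(t)\le4r\omega e^{-m}\Bigl(\frac{\eta\omega}{t-(1+\eta)\omega}\Bigr)^m\qquad\bigl(t\ge(1+2\eta)\omega\bigr).$$

The operator $\chi(\sqrt{-\Delta})$ is a superposition of the wave operators $\cos(s\sqrt{-\Delta})$ with $|s|\le r$. Waves travel at unit speed. As in [13], it follows that
$$\chi(\sqrt{-\Delta})v=\chi(\sqrt{-\Delta'})v\quad\text{on }\Omega$$
for every smooth $v$.

Let $\Pi_\omega$ be the projection onto $E_\omega$, and let $\|f\|_{\mathcal H}\le1$. On $\Omega$, replace $f$ successively by
$$\Pi_\omega f,\qquad\chi(\sqrt{-\Delta})\Pi_\omega f,\qquad\Pi'_{(1+2\eta)\omega}\,\chi(\sqrt{-\Delta'})\Pi_\omega f.$$
By (6), (1) and Cauchy–Schwarz, the total uniform error is at most
$$\omega^{O(1)}\bigl(e^{-(\kappa\omega)^\alpha}+e^{-\eta r\omega/e}\bigr).$$
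The last operator has rank at most $\dim E'_{(1+2\eta)\omega}$.

The first exponential dominates if $\alpha<1$, or if $\alpha=1$ and $\kappa\le\eta r/e$. In these cases (8) gives
$$\limsup_{u\to\infty}n_\Omega(u)/n_{\mathcal M}(u)\le(1+\eta)(1+2\eta)^d.$$
Since $\eta$ is arbitrary, this completes (c) and proves (a) for $\alpha$-filters.

### Step 4: The Poisson kernel on the circle

Use the variable $z=e^{ix}$. Let $E$ be the closed arc corresponding to $\Omega$, and let $U_\kappa=\{e^{-\kappa}<|z|<e^\kappa\}$. Laurent expansion gives continuous inclusions
$$H^\infty(U_\kappa)\subset\mathcal H_{\mathbb C}\subset H^\infty(U_{\kappa'})\qquad(0<\kappa'<\kappa).$$

Let $H$ be harmonic on $U_\kappa\setminus E$, with boundary values $1$ on $E$ and $0$ on $\partial U_\kappa$. Put $\mathsf c(\kappa)=(2\pi)^{-1}\int|\nabla H|^2$. By Widom's theorem [14], the Kolmogorov $n$-width in $C(E)$ of the unit ball of $H^\infty(U_\kappa)$ is $e^{-n/\mathsf c(\kappa)+o(n)}$.

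We compute $\mathsf c(\kappa)$. By reflection, the energy of $H$ is four times its energy on the rectangle $[0,\pi]\times[0,\kappa]$ in the complex $x$-plane. There $H=1$ on $[0,\pi/q]$ and $H=0$ on the top side, with Neumann conditions elsewhere.

The map
$$x\mapsto\frac{\operatorname{sn}^2(\mathbf K(\tau)x/\pi,\tau)}{\operatorname{sn}^2(\mathbf K(\tau)/q,\tau)}$$
sends this rectangle conformally onto the upper half-plane. The two Dirichlet segments become $[0,1]$ and $[\tau_1^{-2},\infty]$. These are the images under $\operatorname{sn}^2(\cdot,\tau_1)$ of the horizontal sides of a $\mathbf K(\tau_1)\times\mathbf K'(\tau_1)$ rectangle. Hence
$$\mathsf c(\kappa)=\frac2\pi\,\frac{\mathbf K(\tau_1)}{\mathbf K'(\tau_1)},$$
which is continuous in $\kappa$.

Every $n$-dimensional subspace of $C(E)$ is the range of a projection of norm at most $n$. So linear and Kolmogorov widths differ by at most a factor $n+1$. The inclusions now give $n_\Omega(u)\sim\mathsf c(\kappa)u$, while (7) gives $n_{\mathcal M}(u)\sim2u/(q\kappa)$. This proves (d).

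### Step 5: The Matérn filter

*Rounding a design.* We use the expected-determinant method of experimental design [15]. For a probability measure $\mu$ on the arms, let $K_\mu$ be the kernel operator on $L^2(\mu)$, and put $\Gamma=\log\det(I+TK_\mu)$. Let $e_j$ be the elementary symmetric functions of its eigenvalues. For $T$ independent points with law $\mu$,
$$\mathbb E\det\bigl(I+[k(x_s,x_t)]\bigr)=\sum_{j\le T}T(T-1)\cdots(T-j+1)\,e_j.$$
The weights $e^{-\Gamma}T^je_j$ form a probability distribution with mean $\operatorname{tr}\,TK_\mu(I+TK_\mu)^{-1}\le\Gamma$. At least half its mass therefore lies on $j\le2\Gamma$. For $j\le T/2$, the falling factorial is at least $T^je^{-j^2/T}$. Thus
$$2\gamma_T\ge\Gamma-4\Gamma^2/T-\log2\qquad\text{if }\Gamma\le T/4.\tag{9}$$

*Closed manifolds.* By Weyl's law,
$$F_{\mathcal N}(t):=\sum_j\log(1+t\varphi(\omega_j))\sim c\operatorname{vol}(\mathcal N)(\sigma_f^2t)^{d/(2\nu+d)}.$$
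Put $t=T/\operatorname{vol}(\mathcal N)$ and $q_j=t\varphi(\omega_j)/(1+t\varphi(\omega_j))$. The tangent inequality for the concave function $\log\det$, at the uniform design, gives
$$2\gamma_T(\mathcal N)\le F_{\mathcal N}(t)+\operatorname{vol}(\mathcal N)\sup_x\sum_jq_j\psi_j(x)^2-\sum_jq_j.$$
The $q_j$ decrease, lie in $[0,1]$, and sum to at most $F_{\mathcal N}(t)$. By (1) and summation by parts, the last two terms together are $o(F_{\mathcal N}(t))$. Combining this with (9),
$$2\gamma_T(\mathcal N)\sim F_{\mathcal N}(t)\sim c\operatorname{vol}(\mathcal N)^{\frac{2\nu}{2\nu+d}}(\sigma_f^2T)^{\frac d{2\nu+d}}.\tag{10}$$

*Lower bound on $\Omega$.* Take $\mu$ uniform on $\Omega$. Decompose $L^2(\widetilde{\mathcal M})$ over the translates of $\Omega$. Fischer's determinant inequality gives $|G|\Gamma\ge F_{\widetilde{\mathcal M}}(T/V)$, and the right side is asymptotic to $|G|F_{\mathcal M}(T/V)$. Also $\Gamma\le F_{\widetilde{\mathcal M}}(T/V)=o(T)$. Hence (9) and (10) give $\liminf\rho_T\ge1$.

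*Upper bound on $\Omega$.* Take $g'$ from (8). Choose a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $\Omega$ and is supported in the interior of $\{g=g'\}$.

The operator $\mathsf J=\varphi(\sqrt{-\Delta})^{-1/2}$ is an isometry from $\mathcal H$ to $L^2$. By [16], it is a classical pseudodifferential operator with principal symbol $\sigma_f^{-1}|\xi|_g^{\nu+d/2}$. Consequently,
$$\mathsf J'\zeta\mathsf J^{-1}-\zeta\quad\text{has order }-1\text{ and is compact on }L^2.\tag{11}$$

So the map $A:\mathcal H\to\mathcal H'$, $f\mapsto\zeta f$, is a contraction plus a compact operator. Thus $AA^*$ is bounded above by $(1+\eta)I$ plus a positive operator of finite rank.

For $x\in\Omega$ we have $\Phi(x)=A^*\Phi'(x)$. Hence $k_{\rm ext}\preceq(1+\eta)k'+k_0$ for a bounded kernel $k_0$ of finite rank. Concavity and subadditivity of $\log\det(I+\cdot)$ give
$$\gamma_T^{\rm ext}\le(1+\eta)\gamma_T(\widetilde{\mathcal M},g')+O(\log T).$$
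Apply (8) and (10), then let $\eta\to0$. This completes the proof of Theorem 1. ∎

## V. Two Regret Tools

### A. A lower bound on exploration

The next lemma follows the change-of-measure argument for regret trade-offs in [17].

**Lemma 5.** *Let $n\ge128$, and let $\mu$ be a finitely supported probability measure on $\overline X$. Suppose continuous functions $v_x$, for $x\in\operatorname{supp}\mu$, and $w:\overline X\to[0,1]$ satisfy*
$$v_x(x)=1,\qquad\sup_y\int v_x(y)^2\,d\mu(x)\le1/n,\qquad\mu\{w\ge1/2\}\ge1/2.$$
*For $h>0$, put $f_0=-hw$ and $f_x=hw(4v_x-1)$. If a policy has regret at most $hT/16$ on every $f_x$, then*
$$Q:=\mathbb E_{f_0}\sum_tw(x_t)\ge\frac n{32h^2}.$$

*Proof.* Put $I_x=\mathbb E_{f_0}\sum_tw(x_t)v_x(x_t)^2$. Its $\mu$-average is at most $Q/n$. Hence some $x$ has $w(x)\ge1/2$ and $I_x\le2Q/n$. For this $x$, $\sup f_x\ge3h/2$.

Let $\mathcal E$ be the event that $f_x(x_t)>h$ in at least $T/2$ rounds. Outside $\mathcal E$ the regret on $f_x$ is at least $hT/4$, so $\mathbb P_{f_x}(\mathcal E)\ge3/4$.

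The inequality $f_x>h$ forces $v_x>1/2$ and $wv_x>1/4$, and hence $wv_x^2>1/8$. Therefore
$$\mathbb P_{f_0}(\mathcal E)\le16I_x/T\le32/n\le1/4.$$
Pinsker's inequality and the chain rule now give
$$\tfrac12\le\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_x})\le8h^2I_x\le16h^2Q/n.\qquad∎$$

Taking $w\equiv1$ gives $Q=T$. Consequently,
$$32h^2T<n\quad\Longrightarrow\quad\text{every policy has regret above }hT/16\text{ on some }h(4v_x-1).\tag{12}$$

### B. An upper bound with no logarithmic loss

Fix $b>0$. A *design* $S$ is a finite multiset of arms. Define
$$\Sigma_S=b^{-2}I+\sum_{x\in S}\Phi(x)\otimes\Phi(x),\qquad\|u\|_S^2=\langle u,\Sigma_S^{-1}u\rangle.$$
This norm decreases as $S$ grows and is at most $b\|u\|$. If $x$ occurs $n$ times in $S$, then $\|\Phi(x)\|_S\le n^{-1/2}$. The *$S$-distance* between two arms is $\|\Phi(x)-\Phi(y)\|_S$.

Play $S$ with fresh noise $\xi$, and let $\hat f$ be the posterior mean from these observations under the prior covariance $b^2k$. Then
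$$\hat f-f=-b^{-2}\Sigma_S^{-1}f+\Sigma_S^{-1}\sum_{x\in S}\xi_x\Phi(x).\tag{13}$$
If $\|f\|_S\le b^2$, it follows that $\langle u,\hat f-f\rangle$ is Gaussian, with absolute mean and standard deviation both at most $\|u\|_S$.

**Proposition 6.** *Fix a bounded kernel, a design $S_0$, an integer $p\ge1$, and $b,A,\delta>0$. Let $X_T$ be a finite set of arms, and let $1\le D\le T^{1-\delta}$. Assume the following packing condition.*

> *For every design $S$, every $\varepsilon\ge\sqrt{D/T}$ and every $r\in(0,1]$, the set $\{x\in X_T:\|\Phi(x)\|_S\le\varepsilon\}$ has at most $D(6/r)^p$ points at pairwise $S$-distance above $r\varepsilon$.*

*Then, for large $T$, one policy has regret at most $C_p\sqrt{DT}$ against the best arm of $X_T$, for every $f\in\mathcal H$ with $|f|\le A$ and $\|f\|_{S_0}\le b^2$.*

When $\|f\|\le b$, the last condition holds with $S_0$ empty.

The policy uses MOSS [18] as a kernel-free subroutine. On at most $K$ arms, over $n$ rounds, MOSS has regret at most $39\sqrt{Kn}+2AK$ [19, Thm. 9.1]. The policy also lets later phases fail more often, as in [20], [21].

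*Proof.* **Step 1: Cells of bounded Gaussian width.** Fix $S$ and $\varepsilon$, and consider the set in the packing condition. For each $j\ge4$, take a $2^{-j}\varepsilon$-net of size at most $D6^p2^{pj}$. Continue until every point is at distance zero from the finest net. Attach each point to the finest net, and each net point to a nearest point of the preceding net.

Points with a common level-$j$ ancestor form a *block* of diameter at most $2^{2-j}\varepsilon$. Order the points so that all blocks are intervals. For each $j$, cut the order after every $2^{(p+1)(j-4)}$-th level-$j$ block. The number of cuts is at most
$$\sum_{j\ge4}D6^p2^{pj-(p+1)(j-4)}=2\cdot96^pD.$$

This gives at most $K:=\lceil2\cdot96^pD\rceil+1$ *cells*. Each has diameter at most $\varepsilon/4$ and meets at most $2^{(p+1)(j-4)}$ level-$j$ blocks. Chaining along the blocks and using (13), the error $e=\hat f-f$ satisfies
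$$\Bigl\|\max_{x,y\in P}|e(x)-e(y)|\Bigr\|_{L^5}\le C\varepsilon\sum_{j\ge4}2^{-j}\sqrt{(p+1)j}\le C_p\varepsilon\tag{14}$$
on each cell $P$.

**Step 2: The policy.** Put $\varepsilon_0=\max(1,b\sup\|\Phi\|)$ and $\varepsilon_\ell=2^{-\ell}\varepsilon_0$. Let $L$ be the last index with $\varepsilon_L\ge\sqrt{K/T}$. Set
$$n_\ell=\lceil16/\varepsilon_\ell^2\rceil,\qquad u_\ell=2^{(L-\ell)/2}.$$
Phase $\ell=0,\dots,L$ proceeds as follows.

1. Partition $\mathcal A_\ell=\{x\in X_T:\|\Phi(x)\|_{S_\ell}\le\varepsilon_\ell\}$ into cells.
2. Play $S_\ell$, and nominate a maximiser of $\hat f$ in each cell.
3. Run MOSS on the nominees for $Kn_\ell$ rounds. Let $z$ be the arm played in a uniformly chosen one of these rounds.
4. Play $S_\ell$ again to obtain an independent estimate $\hat f'$. Retain the nominees $y$ with $\hat f'(y)\ge\hat f'(z)-u_\ell\varepsilon_\ell$.
5. Add $n_\ell$ copies of each retained nominee to $S_\ell$, giving $S_{\ell+1}$.

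We have $\mathcal A_0=X_T$. The arm $z$ is always retained, so $z\in\mathcal A_{\ell+1}$.

The phases last at least $Kn_L\ge T$ rounds, and at most
$$2(L+1)|S_0|+\sum_\ell(2(L-\ell)+1)Kn_\ell\le CT$$
rounds. We bound the regret of the complete run. Stopping at round $T$ only lowers it.

**Step 3: Losing the best arm.** Condition on the history before phase $\ell$. Let $x^\circ$ maximise $f$ on $\mathcal A_\ell$, and put $g=f(x^\circ)-f$. Let $y^\circ$ be the nominee of the cell containing $x^\circ$. By (14), $\|g(y^\circ)\|_{L^5}\le C_p\varepsilon_\ell$.

If $y^\circ$ is retained, then
$$\|\Phi(x^\circ)\|_{S_{\ell+1}}\le n_\ell^{-1/2}+\varepsilon_\ell/4\le\varepsilon_{\ell+1},$$
so $x^\circ\in\mathcal A_{\ell+1}$. Otherwise, with $e'=\hat f'-f$,
$$g(z)+u_\ell\varepsilon_\ell<Y:=g(y^\circ)+e'(z)-e'(y^\circ).$$

The error $e'$ is independent of the nominees and of $z$, so $\|Y\|_{L^5}\le C_p\varepsilon_\ell$. Since $z\in\mathcal A_{\ell+1}$,
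$$\mathbb E\Bigl(\max_{\mathcal A_\ell}f-\max_{\mathcal A_{\ell+1}}f\Bigr)_+\le\mathbb E\bigl[Y\mathbf 1\{Y>u_\ell\varepsilon_\ell\}\bigr]\le C_p\varepsilon_\ell u_\ell^{-4}.$$
These expected losses sum to at most $C_p\varepsilon_L$. Charging their sum to every round costs at most $C_p\sqrt{KT}$.

**Step 4: The remaining regret.** It remains to sum the gaps $g$, each measured in the phase in which the arm was nominated. The MOSS bound gives
$$\mathbb Eg(z)\le C_p\varepsilon_\ell+2A/n_\ell.$$
A retained nominee satisfies $g(y)\le g(z)+u_\ell\varepsilon_\ell+|e'(y)-e'(z)|$.

Hence the MOSS run of phase $\ell$, and each replay of the points added in that phase, costs in expectation at most
$$C_pKu_\ell/\varepsilon_\ell+32AK.$$
When $\varepsilon_\ell>1$, this follows directly from $n_\ell\le16$.

The added points are replayed $2(L-\ell)$ times, and $u_\ell/\varepsilon_\ell=2^{-(L-\ell)/2}/\varepsilon_L$. Including the replays of $S_0$, the total is at most
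$$C_pK/\varepsilon_L+O(K\log^2T)\le C_p\sqrt{DT}.\qquad∎$$

### C. Verifying the packing condition

A *$(p,D,\eta)$-model* consists of an algebraic cone $W\subset\mathbb C^N$ of pure dimension $p$ and degree at most $D$, and a linear map $\Lambda:\mathbb C^N\to\mathcal H_{\mathbb C}$, such that every $\Phi(x)$ is within $\eta$ of a point of $\Lambda W$. Models of equal dimension for finitely many pieces of the arm set combine, by taking the union of their cones in a direct sum. Their degrees add.

**Lemma 7.** *Suppose a $(p,D,\eta)$-model exists, $r\le1$, and $b\eta\le r\varepsilon/4$. Then $\{x:\|\Phi(x)\|_S\le\varepsilon\}$ has at most $D(6/r)^{2p}$ points at pairwise $S$-distance above $r\varepsilon$.*

*Proof.* Such points give points of $W$ that have seminorm $\|\Lambda\,\cdot\|_S$ at most $5\varepsilon/4$ and separation above $r\varepsilon/2$. Make this seminorm a Hermitian norm by an arbitrarily small positive perturbation.

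In any Hermitian norm, the theorems of Wirtinger and Lelong [22] give
$$\operatorname{vol}_{2p}(W\cap B(0,t))=\deg(W)\,\frac{\pi^pt^{2p}}{p!},\qquad\operatorname{vol}_{2p}(W\cap B(w,t))\ge\frac{\pi^pt^{2p}}{p!}\quad(w\in W).$$
The balls of radius $r\varepsilon/4$ around our points are disjoint. They lie in a centred ball whose radius tends to at most $3\varepsilon/2$ as the perturbation vanishes. Comparing volumes proves the claim. ∎

## VI. Proof of Theorem 2

### Step 1: Products of eigenfunctions

Assumption 2 implies
$$E_s\cdot E_t\subset E_{s+t}.\tag{15}$$
Product rules of this kind appear in [23]; we include a proof.

Killing fields are skew-adjoint and preserve each $E_s$. For $v\in E_s$ we have $\sum_i\|Z_iv\|_2^2\le s^2\|v\|_2^2$. On $E_s\otimes E_t$, put $Y_i=Z_i\otimes I+I\otimes Z_i$. By Minkowski's inequality, the self-adjoint operator $-\sum_iY_i^2$ has spectrum in $[0,(s+t)^2]$. Multiplication of functions intertwines it with $-\Delta$, which proves (15).

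Restricting to invariant functions gives (15) on $\mathcal M$ as well.

### Step 2: Upper bounds

It suffices to construct a $(d+1,D,T^{-2})$-model, with $D\asymp N_T$ for $k_{\rm int}$ and $D\asymp\rho N_T$ for $k_{\rm ext}$.

To see this, let $X_T$ be a $1/T$-net with at most $T^{d+1}$ points. The RKHS balls are uniformly Lipschitz, so discretisation costs $O(1)$. Lemma 7 gives the packing condition with exponent $2d+2$ for $r\ge1/T$. For smaller $r$ it follows from the size of $X_T$. Proposition 6 then gives regret at most $C\sqrt{DT}$. By (3), the extrinsic policy with $b=|G|^{1/2}B$ covers both balls.

Choose $\omega$ by $(\kappa\omega)^\alpha=3\log T$. By (6), discarding frequencies above $\omega$ has error $o(T^{-2})$.

*The intrinsic kernel, and case (H).* Let $\mathcal N$ be $\mathcal M$ or $\widetilde{\mathcal M}$, respectively. Let $W$ be the Zariski closure of
$$\bigl\{c\,(\psi_j(x))_{\omega_j\le\omega}:c\in\mathbb C,\ x\in\mathcal N\bigr\},$$
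and put $\Lambda w=\sum_j\varphi(\omega_j)w_j\psi_j$.

By (15), the degree-$m$ part of the coordinate ring of $W$ embeds in $E_{m\omega}\otimes\mathbb C$. By (2), no nonzero element of that space vanishes on an open set. The ring is therefore an integral domain, and $W$ is irreducible.

Its Hilbert function is at most $(c_d+o(1))\operatorname{vol}(\mathcal N)\omega^dm^d$ as $m\to\infty$, so $\dim W\le d+1$. Equality holds for large $\omega$, because $E_\omega$ contains the constants and $d$ functions with independent differentials at a point. The leading term of the Hilbert polynomial is $\deg(W)m^d/d!$. Hence
$$\deg W\le d!\,c_d\operatorname{vol}(\mathcal N)\omega^d.$$
This is at most $CN_T$ for $\mathcal M$ and at most $C|G|N_T$ for the cover.

*Case (L).* Write $Z_t=\sum_it_iZ_i$. The principal symbol in Assumption 2 shows that $t\mapsto Z_t(x)$ maps some $d$-dimensional subspace $L_x\subset\mathbb R^J$ isometrically onto the tangent space at $x$. Let $\Psi_x(t)$ be the time-one flow of $Z_t$ from $x$.

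Fix $r$ so small that $\Psi_x(\{t\in L_x:|t|\le r\})$ contains $B(x,r/2)$ for every $x$, and that $CVr^{-d}$ such balls cover $\overline\Omega$. For $v\in E_\omega$ and $|t|\le r$,
$$v(\Psi_x(t))=\sum_{j\ge0}\frac{(Z_t^jv)(x)}{j!},\qquad|(Z_t^jv)(x)|\le\omega^{O(1)}(r\omega)^j\|v\|_2.$$

Truncation at $m=\lceil10r\omega\rceil$ gives a polynomial in $t$, depending linearly on $v$, with error at most $\omega^{O(1)}e^{-r\omega}\|v\|_2$. This is $o(T^{-2})\|v\|_2$ if $\alpha<1$, or if $\alpha=1$ and $\kappa\le\kappa_0:=r$.

The vector of monomials of degree at most $m$ lies on a Veronese cone of dimension $d+1$ and degree $m^d$. The total degree is thus at most $CVr^{-d}m^d\le CN_T$.

*Case (P).* Here $\rho N_T=\pi\mathsf c(\kappa)\log T$. Choose $\kappa'<\kappa$ with $\mathsf c(\kappa')\le2\mathsf c(\kappa)$. By Gonchar's theorem [24], there are rational functions $R=P/Q$ of degree at most $n$ with
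$$\frac{\max_E|R|}{\min_{\partial U_{\kappa'}}|R|}\le e^{-n/\mathsf c(\kappa')+o(n)}.$$
By Cauchy's formula, for $\|f\|\le1$ and $z\in E$, the value $f(z)$ differs by at most $O(1)$ times this ratio from
$$\frac1{2\pi i}\oint_{\partial U_{\kappa'}}\Bigl(1-\frac{R(z)}{R(\zeta)}\Bigr)\frac{f(\zeta)}{\zeta-z}\,d\zeta.$$

The integral is $1/Q(z)$ times a polynomial of degree below $n$, whose coefficients are bounded linear functionals of $f$. The vectors $(1,z,\dots,z^{n-1})/Q(z)$ lie on a cone of dimension $2$ and degree $n-1$. Taking $n=\lceil5\mathsf c(\kappa)\log T\rceil$ gives the required model.

### Step 3: Hypothesis class

Take a nonconstant eigenfunction on $\mathcal M$. Normalise it affinely to a function $w_0$ with range $[0,1]$.

We claim that there is a space $\mathcal V$ of continuous functions on $\overline\Omega$, of dimension $n\asymp\rho N_T$, such that
$$\|wv\|_{\rm ext}\le T^{1/8}\sup_\Omega|v|\qquad\bigl(v\in\mathcal V,\ w\in\{1,w_0,1-w_0\}\bigr).\tag{16}$$
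Now choose $\omega$ by $(\kappa\omega)^\alpha=\frac1{16}\log T$.

- In case (L), take $\mathcal V=E_\omega(\mathcal M)$. By (15), $wv\in E_{\omega+O(1)}$, so $\|wv\|_{\rm int}\le T^{1/16+o(1)}\sup|v|$. Then apply (3). This intrinsic estimate holds for every $\alpha$ and $\kappa$.
- In case (H), take $\mathcal V=E_\omega(\widetilde{\mathcal M})$. The same argument and (2) lose a further factor $O(e^{a\omega})$. This is $O(T^{1/32})$ if $\alpha>1$, or if $\alpha=1$ and $\kappa\ge\kappa_1:=2\max(a,\kappa_0)$.
- In case (P), put $n=n_\Omega(\frac1{16}\log T)$. Choose $n$ points of $\overline\Omega$ maximising the Gram determinant, and let $\mathcal V$ be the span of their features. Each feature is at distance at least $d_{n-1}>T^{-1/16}$ from the span of the others. Expanding in the dual basis gives $\|v\|\le nT^{1/16}\sup_\Omega|v|$. Multiplication by the fixed trigonometric polynomial $w$ is bounded on the Poisson RKHS, so (16) follows.

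We obtain peaked functions from an optimal design, as in [7]. The Kiefer–Wolfowitz theorem [19, Thm. 21.1] gives a finitely supported $\mu$ on $\overline\Omega$ with the following property. The reproducing kernel $\mathcal K$ of $\mathcal V$ in $L^2(\mu)$ satisfies $\mathcal K(y,y)\le n$, with equality on the support of $\mu$.

Put $v_x=\mathcal K(x,\cdot)/n$ for $x\in\operatorname{supp}\mu$. Then
$$v_x(x)=1,\qquad|v_x|\le1,\qquad\int v_x(y)^2\,d\mu(x)=\mathcal K(y,y)/n^2\le1/n.$$
By (16), the functions $f_x$ of Lemma 5 have extrinsic norm $O(hT^{1/8})$.

### Step 4: Putting it together

Apply (12) with $h=\sqrt{n/(64T)}$. The hypotheses lie in the ball of radius $B$ for large $T$, so $R_T^{\rm ext}\ge c\sqrt{\rho\,TN_T}$. The same argument with $E_\omega(\mathcal M)$ gives $R_T^{\rm int}\ge c\sqrt{TN_T}$.

Now fix a policy $\pi$ and put $U=R_T^{\rm ext}(\pi)$. If $U>T^{3/4}$, then (4) follows from the intrinsic lower bound.

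Otherwise put $h=16U/T$, and choose $w\in\{w_0,1-w_0\}$ with $\mu\{w\ge1/2\}\ge1/2$. Each $f_x$ has extrinsic norm $O(T^{-1/8})$, so the regret on it is at most $U=hT/16$. The function $f_0=-hw$ lies in the intrinsic ball and has maximum zero. Lemma 5 gives
$$R_T^{\rm int}(\pi)\ge hQ\ge\frac n{32h}=\frac{nT}{512\,U}.$$
This proves (4). Together with Step 2 and the two minimax lower bounds, it gives $\mathsf P_T\asymp\sqrt\rho$. ∎

## VII. Proof of Theorem 3

For $b>0$, define $\varepsilon_b$ by
$$T\varepsilon_b^2=V(b\sigma_f/\varepsilon_b)^{d/\nu}.$$
Then $T\varepsilon_b=(b/B)^{d/(2\nu+d)}\mathcal R_T$.

### Step 1: Upper bounds for each kernel

Let $s=\lfloor\nu\rfloor+1$, and split $\Phi=\Phi_{\rm low}+\Phi_{\rm high}$ at frequency $1/\ell$. Summing (1) over dyadic ranges gives, for small $\ell$,
$$\|\Phi_{\rm high}(x)\|\le C\sigma_f\ell^\nu,\qquad\|\nabla^s\Phi_{\rm low}(x)\|\le C\sigma_f\ell^{\nu-s}.$$

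Apply Taylor's theorem along geodesics. On any ball of radius $\ell$, the features lie within $C\sigma_f\ell^\nu$ of a subspace of dimension at most $p_0=\binom{s-1+d}{d}$. For small $\ell$, both $\mathcal M$ and $\overline\Omega$ are covered by $CV\ell^{-d}$ such balls. Since a linear space has degree one, both kernels have a $(p_0,CV(\sigma_f/\eta)^{d/\nu},\eta)$-model for every small $\eta$.

Apply Lemma 7 with $\eta=r\varepsilon_b/(4b)$. The packing condition follows on every finite arm set, with $D=CT\varepsilon_b^2$ and exponent $2p_0+\lceil d/\nu\rceil$. On a sufficiently fine net, Proposition 6 gives regret at most $CT\varepsilon_b$. Taking $b=B$ proves both minimax upper bounds.

### Step 2: The extrinsic policy on invariant functions

By compactness, some neighbourhood of $\overline\Omega$ meets each orbit in at most $m_\Omega$ points. Choose a smooth cutoff $0\le\zeta\le1$ supported there and equal to $1$ on $\Omega$.

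Let $\|f\|_{\rm int}\le B$, and let $\tilde f$ be its lift. Since $\mathsf J$ commutes with lifting,
$$\|\zeta\mathsf J\tilde f\|_{L^2(\widetilde{\mathcal M})}\le\sqrt{m_\Omega}\,B.$$
Apply (11) with $g'=g$, and restrict $\zeta\tilde f$ to $\Omega$. This writes $f=f_1+f_2$, where $\|f_1\|_{\rm ext}\le\sqrt{m_\Omega}B$ and $f_2$ lies in a fixed compact subset of the extrinsic RKHS.

Take $b=2\sqrt{m_\Omega}B$. Then $\|f_1\|_S\le b^2/2$ for every design $S$.

Let $S^{(j)}$ consist of $j$ copies of each of the first $j$ points of a dense sequence in $\Omega$. Then $\|u\|_{S^{(j)}}\to0$ on the span of their features, which is dense. These norms are bounded by $b\|u\|$, so the convergence is uniform on compact sets. Thus some design $S_0$, independent of $T$ and $f$, has $\|f_2\|_{S_0}\le b^2/2$.

Every function in either ball now satisfies $\|f\|_{S_0}\le b^2$. By Step 1 and Proposition 6, one extrinsic policy has regret at most
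$$CT\varepsilon_b\le Cm_\Omega^{d/(4\nu+2d)}\mathcal R_T$$
on both balls.

### Step 3: Lower bounds

We use the bump construction of [3]. Put $\ell=(\varepsilon_B/(B\sigma_f))^{1/\nu}$. For large $T$, the interior of $\Omega$ contains $n\ge cV\ell^{-d}=cT\varepsilon_B^2$ disjoint balls of radius $\ell$. They project isometrically to disjoint balls in $\mathcal M$.

In each ball place a rescaled copy $v_x$ of a fixed smooth bump, with values in $[0,1]$ and value $1$ at the centre $x$. On either manifold, for each fixed $j$ and small $\ell$,
$$\|(2\nu/\kappa^2-\Delta)^jv_x\|_2\le C_j\ell^{d/2-2j}.$$
Hölder's inequality in the eigenbasis gives $\|v_x\|_{\mathcal H}\le C\sigma_f^{-1}\ell^{-\nu}=CB/\varepsilon_B$.

Take $\mu$ uniform on the centres, and $h=c'\varepsilon_B$ with $c'$ small. For large $T$, each $h(4v_x-1)$ lies in both balls, and $32h^2T<n$. By (12), both minimax regrets are at least $c\mathcal R_T$. The bound on $\mathsf P_T$ now follows from Step 2. ∎

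## VIII. Discussion and Open Problems

### A. Summary

The factor $|G|^{1/2}$ of [1] has the correct order for the heat kernel on the covers of Assumption 2. For Matérn kernels, it can be replaced by a constant whenever $m_\Omega$ is bounded. Among the filters studied here, a length-scale dependence survives in the limiting information-gain ratio only at the Poisson kernel.

These results concern optimal policies at long horizons. They do not determine the regret of GP-UCB itself, and they do not conflict with the finite-horizon experiments of [1].

### B. Open problems

**(O1) Exact regret constants.** For a small group, as with $\mathrm{SO}(3)$, the constants in Theorem 2 are too coarse to show a regret gap, and only Theorem 1 gives a numerical separation. Does $R_T^{\rm ext}/R_T^{\rm int}$ converge for the heat kernel?

**(O2) General covers.** Theorem 1 needs no symmetry beyond $G$. Does Theorem 2 hold on every real-analytic cover?

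**(O3) The Poisson limit in higher dimension.** Does $\rho_T$ converge at every length scale when $\alpha=1$ and $d\ge2$?

## References

[1] Y. Dorn, C. Chen and N. Xie, "Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces," arXiv:2605.13524, 2026.

[2] N. Srinivas, A. Krause, S. Kakade and M. Seeger, "Gaussian process optimization in the bandit setting: no regret and experimental design," *ICML*, 2010.

[3] J. Scarlett, I. Bogunovic and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

[4] T. Brown, A. Cioba and I. Bogunovic, "Sample-efficient Bayesian optimisation using known invariances," arXiv:2410.16972, 2024.

[5] S. Iwazaki, "Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere," arXiv:2602.17940, 2026.

[6] D. Janz, A. Akhavan and A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

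[7] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082, 2026.

[8] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations II," *Arch. Rational Mech. Anal.* 17, 1964.

[9] L. Hörmander, "The spectral function of an elliptic operator," *Acta Math.* 121, 1968.

[10] B. Xu, "Derivatives of the spectral function and Sobolev norms of eigenfunctions on a closed Riemannian manifold," *Ann. Global Anal. Geom.* 26, 2004.

[11] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations* 20, 1995.

[12] D. Jerison and G. Lebeau, "Nodal sets of sums of eigenfunctions," in *Harmonic Analysis and Partial Differential Equations*, Univ. Chicago Press, 1999.

[13] J. Cheeger, M. Gromov and M. Taylor, "Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds," *J. Differential Geom.* 17, 1982.

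[14] H. Widom, "Rational approximation and $n$-dimensional diameter," *J. Approx. Theory* 5, 1972.

[15] M. Singh and W. Xie, "Approximation algorithms for D-optimal design," *Math. Oper. Res.* 45, 2020.

[16] R. T. Seeley, "Complex powers of an elliptic operator," *Proc. Sympos. Pure Math.* 10, 1967.

[17] T. Lattimore, "The Pareto regret frontier for bandits," *NeurIPS*, 2015.

[18] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge Univ. Press, 2020.

[20] P. Auer and R. Ortner, "UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.* 61, 2010.

[21] K. Wang, "Arm elimination is optimal for linear bandits," arXiv:2612.23457, 2026.

[22] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[23] D. Geller and I. Pesenson, "Band-limited localized Parseval frames and Besov spaces on compact homogeneous manifolds," *J. Geom. Anal.* 21, 2011.

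[24] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sbornik* 7, 1969.
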